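# THE OPTIMAL APPROXIMATION EXPONENT OF SEMIDEFINITE MODELS FOR SUFFICIENTLY SMOOTH STRONGLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model with $r$ cutting planes cannot approximate a strongly convex function of $m$ variables with uniform error below a multiple of $r^{-2/m}$, however smooth the function is. A semidefinite model, that is, the maximal eigenvalue of an affine matrix function of order $r$, has a number of coefficients quadratic in $r$. We determine what these coefficients are worth for sufficiently smooth functions.

Let $m\ge2$ and $s>\max\{2,m/2\}$. On a compact convex set, every $C^s$ function with positive definite Hessian has semidefinite minorants of order at most $r$ with error $O(r^{-2s/m})$. For $m=2$ our bound has an additional factor $(\ln r)^s$. The exponent $2s/m$ is best possible. The same holds for the approximation of convex bodies in $\mathbb R^{m+1}$ with positively curved $C^s$ boundary by linear matrix inequalities without auxiliary variables.

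**Key words.** eigenvalue optimization, semidefinite model, cutting plane model, spectrahedron, approximation of convex bodies.

**AMS subject classifications.** 90C22, 52A27; Secondary 41A25, 41A63.

## 1. Introduction.

Cutting plane methods represent a convex function by the maximum of finitely many affine functions. In their spectral bundle method, Helmberg and Rendl [9] replaced this polyhedral model by one of the form

$$\hat f(x)=\lambda_{\max}(A_0+x_1A_1+\dots+x_mA_m)\tag{1.1}$$

with symmetric matrices of small order $r$. Diagonal matrices give back $r$ cutting planes, while full matrices have $\binom{r+1}2$ entries each. At a single point this quadratic count is known to be effective: by Pataki's bound [14], an order of about $\sqrt{2m}$ certifies an optimum that may need $m+1$ planes. Helmberg and Rendl asked whether their model leads to stronger convergence results, and rates for the algorithm have since been obtained, see [5]. We study the corresponding question about the model class. How accurately can (1.1) represent a given convex function on a whole region, and does the quadratic count remain effective there?

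For polyhedral models the answer is classical. Error $O(r^{-2/m})$ can be reached for every Lipschitz convex function [3, 6], and positive curvature rules out anything better [8]. O'Reilly and Chandrasekaran [13] studied (1.1) for Lipschitz convex functions. By counting parameters they proved a worst case lower bound $r^{-2/m-o(1)}$ for block diagonal matrices with bounded blocks, and $r^{-4/m-o(1)}$ for full matrices. Their upper bound is the polyhedral one in both cases. Counting also underlies the lower bounds of [16] for hyperbolicity cones. Upper bounds for approximation by projections of spectrahedra are given in [1], but they use auxiliary variables, which (1.1) does not have.

We show that for sufficiently smooth functions the counting bound is attained. Let $m\ge2$ and $s>\max\{2,m/2\}$, and let $f$ be of class $C^s$ with positive definite Hessian near a compact convex set. Then on this set $f$ has minorants (1.1) of order at most $r$ with error $O(\varepsilon_r)$, where

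$$\varepsilon_r=r^{-2s/m}\quad(m\ge3),\qquad \varepsilon_r=(\ln r/r)^s\quad(m=2).\tag{1.2}$$

For some such $f$ this is optimal up to logarithmic factors. The exponent is $s$ times that of polyhedral models, and twice that of polynomial approximation with $r$ coefficients. For $m=2,3,4$ every $s>2$ is allowed, so a Hölder continuous Hessian already gives more than twice the polyhedral exponent.

The construction stores the $O(n^m)$ coefficients of a trigonometric polynomial of degree $n$ in a square block of order $O(n^{m/2})$. The rest of the matrix generates two short lists of exponentials whose pairwise products give all frequencies. The difficulty is that this part of the matrix works only if it is itself adapted to the graph of $f$ with high precision. It therefore needs many approximations of the kind we are trying to build. We show that approximations of lower degree suffice for this, so that an induction closes without loss in the exponent.

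Several ingredients are borrowed. Representing rational functions by Schur complements of affine matrices is standard in realization theory [2, 10]. Arranging coefficients in a square array goes back at least to Paterson and Stockmeyer [15], and it also doubles the approximation exponent of neural networks in terms of their width [11]. We split frequencies by alternating digits as in [4]. Lemma 3.3 is an elementary relative of the square function inequality in [17]. The lower bound uses sign pattern counting [7, 18], as does [13]. The contribution of this paper is the matching upper bound.

Our results concern the full class (1.1). The matrices we construct are not projections of a given large matrix function onto a subspace, and we make no claim about iteration counts of the spectral bundle method.

In §2 we fix norms and introduce networks, our device for assembling matrices. Section 3 describes the building blocks. The construction and its analysis are in §4, for small perturbations of a paraboloid. General functions and convex bodies are reduced to this case in §5, and §6 proves the lower bound. We close with conclusions in §7 and a list of notation.

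## 2. Pencils, norms, and networks.

A *pencil* of order $r$ is an affine map $L$ from a real vector space to the Hermitian $r\times r$ matrices. The set $\{x:L(x)\succeq0\}$ is a *spectrahedron* of order $r$. Replacing $A+\mathrm iB$ by $\left(\begin{smallmatrix}A&-B\\B&A\end{smallmatrix}\right)$ doubles the order and preserves the set of eigenvalues. We may therefore use complex pencils in the construction, although the final statements refer to real symmetric ones.

Throughout, $m\ge2$ and $s>s_0:=\max\{2,m/2\}$. Write $s=q+\alpha$ with $q$ an integer and $0<\alpha\le1$. A function is of class $C^s$ if its derivatives of order $q$ are Hölder continuous with exponent $\alpha$. The Hölder seminorm is denoted by $[\cdot]_\alpha$.

Let $\varphi$ be a function on $\mathbb R^m$ with period $2\pi$ in each variable. Its values may be matrices, measured in the spectral norm. For real $n\ge1$ put

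$$\|\varphi\|_n=\sum_{|\mu|\le q}\frac{n^{-|\mu|}}{\mu!}\left(\|\partial^\mu\varphi\|_\infty+n^{-\alpha}[\partial^\mu\varphi]_\alpha\right),$$

where $\|\cdot\|_\infty$ is the supremum norm. In particular, $\|\cdot\|_1$ is the $C^s$ norm. By the definition and Leibniz' rule, for $1\le n'\le n$,

$$\|\varphi\psi\|_n\le\|\varphi\|_n\|\psi\|_n,\qquad \|\varphi\|_\infty\le\|\varphi\|_n\le\|\varphi\|_{n'}\le(n/n')^s\|\varphi\|_n.\tag{2.1}$$

A trigonometric polynomial $P=\sum_k\hat P(k)e^{\mathrm ik\cdot\theta}$ has degree at most $n$ if $\hat P(k)=0$ for $|k|_\infty>n$. We use the inequalities of Bernstein and Jackson, see [12], in the following form. There is $c_0=c_0(m,s)\ge1$ such that

$$\|P\|_n\le c_0\|P\|_\infty\tag{2.2}$$

for all scalar or matrix valued $P$ of degree at most $n$. Moreover, every real $\varphi\in C^s$ has a real approximant $V_n\varphi$ of degree at most $n$ with

$$\|\varphi-V_n\varphi\|_n\le c_0n^{-s}\|\varphi\|_1.\tag{2.3}$$

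For $V_n$ one may multiply the $k$th Fourier coefficient by a smooth even function of $k/n$ that equals one near the origin and vanishes outside $[-1,1]^m$.

For $z\in\mathbb R^m$ define angles $\theta_a=2\arctan z_a$, so that

$$e^{\mathrm i\theta_a}=\frac{1+\mathrm iz_a}{1-\mathrm iz_a},\qquad\cos^2\frac{\theta_a}2=\frac1{1+z_a^2}.$$

Until the end of §4 we fix a real periodic function $g$ with $\|g\|_1\le\eta$, where $\eta=\eta(m,s)<1$ will be chosen small. Our aim is to approximate the surface

$$y=|z|^2+g(\theta).\tag{2.4}$$

A *network* is a Hermitian form whose complex variables are divided into *terminals* and *inner variables*, subject to two conditions. Its matrix is a pencil in $(z,y)$ in which the coefficient of $y$ is positive semidefinite. At every point of (2.4), the block belonging to the inner variables is positive definite.

The *size* of a network is the number of inner variables. Its *response* is the form in the terminals obtained by minimizing over the inner variables at the points of (2.4). This Schur complement is regarded as a function of $\theta$. All responses below extend to periodic $C^s$ functions. If there is only one terminal $u$, we identify the response $\Phi|u|^2$ with the function $\Phi$.

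We use three operations.

- A network may be multiplied by a positive constant.
- Networks with disjoint inner variables may be added, possibly sharing terminals. Sizes and responses then add. A constant form in the terminals counts as a network of size zero.
- Terminals may be declared inner variables if the corresponding block of the response is positive definite for all $\theta$.

## 3. The building blocks.

We first construct networks that tie one terminal to a multiple $e^{\mathrm ik\cdot\theta}$ of another. These are then arranged in trees that generate many exponentials at once. Fix an odd integer $b\ge3$ and put $\Lambda=b^2$. In §§3 and 4, the letter $C$ denotes constants that depend only on $m$, $s$, and $b$.

### 3.1. Links.

A *link* with displacement $k\in\mathbb Z^m$ is a network with two terminals $u,u'$ and response

$$\gamma|u-v|^2+\rho|u|^2+\rho'|v|^2,\qquad v=e^{\mathrm ik\cdot\theta}u',$$

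where the *coefficients* $\gamma,\rho,\rho'$ are real functions of $\theta$. Ideally they would be $1,0,0$. We call $\rho$ and $\rho'$ the *defects*.

Suppose that several links are joined, and that each terminal has a position in $\mathbb Z^m$ such that every displacement is the position of $u'$ minus that of $u$. For a terminal $u$ at position $k$ put

$$\tilde u=e^{\mathrm ik\cdot\theta}u.\tag{3.1}$$

In these variables all phase factors disappear from the responses. Hence links joined in series, with the intermediate terminals made inner, form a link again. Its displacement is the sum of the displacements, and its coefficients depend only on the coefficients of the parts.

LEMMA 3.1. *If $\eta$ is small enough, there are links of size at most $C$ for all displacements $|k|_\infty\le\Lambda$. They have common coefficients, and $\|\gamma-1\|_1,\|\rho\|_1,\|\rho'\|_1\le C\eta$.*

*Proof.* Fix a coordinate $a$ and choose $\omega,\omega'\in\{1+\mathrm iz_a,\,1-\mathrm iz_a\}$. With inner variables $\zeta$ and $\zeta_l$, $l\ne a$, consider

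$$2|u|^2+2|u'|^2+2\operatorname{Re}\bar\zeta(\omega u+\omega'u')+(1+y)|\zeta|^2+\sum_{l\ne a}\left(|\zeta_l|^2+2z_l\operatorname{Re}\bar\zeta\zeta_l\right).$$

After elimination of the $\zeta_l$, the coefficient of $|\zeta|^2$ on (2.4) is $1+z_a^2+g>0$. So this is a network. Put $v=(\omega'/\omega)u'$ and $\gamma^{(a)}=(1+g\cos^2(\theta_a/2))^{-1}$. The response is

$$2|u|^2+2|v|^2-\gamma^{(a)}|u+v|^2=\gamma^{(a)}|u-v|^2+2(1-\gamma^{(a)})(|u|^2+|v|^2).$$

The quotient $\omega'/\omega$ can be $1$ or $e^{\pm\mathrm i\theta_a}$, and the coefficients are the same in all three cases.

Join $\Lambda$ such links for each coordinate in series, in a fixed order, and multiply by $m\Lambda$. This reaches every $|k|_\infty\le\Lambda$. For $g=0$ the block of the intermediate terminals is positive definite and the coefficients are $1,0,0$. In general the coefficients are rational functions of the $\gamma^{(a)}$, regular at $(1,\dots,1)$. Their power series and (2.1) give the claim. $\square$

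Longer links are obtained by repetition.

LEMMA 3.2. *There is $c(b)>0$ with the following property. Let $\Lambda$ links have common coefficients with $\|\gamma-1\|_n,\|\rho\|_n,\|\rho'\|_n\le c(b)$. Then their series connection, multiplied by $\Lambda$, is a link whose coefficients satisfy*

$$\|\gamma^+-\gamma\|_n,\ \|\rho^+\|_n,\ \|\rho'^+\|_n\ \le\ 2\Lambda^2\max\{\|\rho\|_n,\|\rho'\|_n\}.$$

*Proof.* As before, the intermediate block is positive definite, and the new coefficients are rational functions of the old ones, regular at $(1,0,0)$. If $\rho=\rho'=0$, they equal $\gamma,0,0$, and the minimizer is $\tilde u_l=(1-x_l)u+x_lv$ with $x_l=l/\Lambda$. The first order change caused by the defects is therefore

$$\Lambda\sum_{l=1}^\Lambda\left(\rho|\tilde u_{l-1}|^2+\rho'|\tilde u_l|^2\right).$$

Since $|\tilde u_l|^2=(1-x_l)|u|^2+x_l|v|^2-x_l(1-x_l)|u-v|^2$, this contributes at most $\Lambda^2\max\{\|\rho\|_n,\|\rho'\|_n\}$ to each of the three norms. Every remaining term of the power series in $(\gamma-1,\rho,\rho')$ has degree at least two and contains $\rho$ or $\rho'$. For small $c(b)$, their sum obeys the same bound by (2.1). $\square$

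### 3.2. Trees.

Let $\mathcal D=\{d\in\mathbb Z^m:|d|_\infty\le(b-1)/2\}$. Every $k\in\mathbb Z^m$ with $|k|_\infty\le(\Lambda^j-1)/2$ has a unique expansion

$$k=\sum_{l=0}^{2j-1}b^ld_l,\qquad d_l\in\mathcal D.\tag{3.2}$$

The digits in even and in odd positions will be generated by two separate trees.

Suppose that for each $i<j$ we have links of *stage* $i$. By this we mean links for all displacements $|k|_\infty\le\Lambda^{i+1}$, with common coefficients $\gamma_i,\rho_i,\rho_i'$.

A tree of height zero is a single terminal with the zero form. A tree of height $i+1$ has a root that is joined by links of stage $i$ to the roots of $b^m$ trees of height $i$. The displacements of these links are $b^{2i}d$ in the *even tree* and $-b^{2i+1}d$ in the *odd tree*, for $d\in\mathcal D$. In addition, a one-terminal network, the *corrector*, is attached at the root. Its response $\Phi_{i+1}$ depends only on the height.

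All nodes of a tree are terminals, and the root has position zero. Thus the leaves of the even tree of height $j$ sit at the even parts of the sums (3.2). The leaves of the odd tree sit at the negatives of the odd parts.

Starting with $\tau_0=0$, define

$$p_i=\gamma_i+\rho_i'+\tau_i,\qquad h_i=\gamma_i/p_i,\qquad H_i=h_0h_1\cdots h_{i-1},$$

$$\tau_i^+=b^m\left(\rho_i+h_i(\rho_i'+\tau_i)\right),\qquad\tau_{i+1}=\tau_i^++\Phi_{i+1}.\tag{3.3}$$

Here $H_0=1$, and $p_i$ will always be close to one. We call $\tau_i$ the defect of the tree of height $i$. Completing the square gives

$$\gamma_i|u-v|^2+\rho_i|u|^2+(\rho_i'+\tau_i)|v|^2=p_i|v-h_iu|^2+b^{-m}\tau_i^+|u|^2.$$

For a node $v$ of height $|v|$ with parent $v^+$, put $\xi_v=\tilde u_v-h_{|v|}\tilde u_{v^+}$. At the root, put $\xi_{\rm root}=u$. By induction on $j$, the response of either tree of height $j$ is

$$\tau_j|u|^2+\sum_{v\ne\rm root}p_{|v|}|\xi_v|^2.\tag{3.4}$$

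The value at a leaf is recovered as

$$\tilde u_{\rm leaf}=\sum_vH_{|v|}\xi_v,\tag{3.5}$$

where $v$ runs through the path from that leaf to the root, both included.

### 3.3. A square function estimate.

The Fourier coefficients of a polynomial will couple the leaves of the two trees. To control this coupling, let $\mathcal D(I)=\{\sum_{l\in I}b^ld_l:d_l\in\mathcal D\}$ and $B=5(1+\ln b)$.

LEMMA 3.3. *Let $I,I'$ be a partition of $\{0,\dots,2j-1\}$. For every trigonometric polynomial $R$ and every $\theta$,*

$$\sum_{k'\in\mathcal D(I')}\Big|\sum_{k\in k'+\mathcal D(I)}\hat R(k)e^{\mathrm ik\cdot\theta}\Big|^2\le B^{2m|I|}\|R\|_\infty^2.$$

*Proof.* Integrals in this proof are means over the period. On $[-\pi,\pi]$ the Dirichlet kernel $\Delta(x)=\sin(bx/2)/\sin(x/2)$ satisfies $|\Delta(x)|\le\min\{b,\pi/|x|\}$. The Fejér kernel $F_N$ of degree $N-1$ is nonnegative, has mean one, and is at least $4N/\pi^2$ for $|x|\le\pi/N$. Hence

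$$F=5\sum_{N=1}^bF_N/N$$

majorizes $|\Delta|$, has degree at most $b-1$, and has mean at most $B$.

Let $(c_{k'})$ be a unit vector and $c(x)=\sum_{k'}c_{k'}e^{\mathrm ik'\cdot x}$. The linear combination of the inner sums with coefficients $c_{k'}$ is the value at $\theta$ of the convolution of $R$ with

$$K(x)=c(x)\prod_{l\in I}\prod_{a=1}^m\Delta(b^lx_a).$$

Put $F_I(x)=\prod_{l\in I}\prod_aF(b^lx_a)$. A relation $\sum_lb^le_l=0$ with integers $|e_l|\le b-1$ forces all $e_l$ to vanish. Expanding into exponentials, we conclude that

$$\int F_I=\int F_I|c|^2=\Big(\int F\Big)^{m|I|}.$$

By the Cauchy–Schwarz inequality, $\int|K|\le\int F_I|c|\le B^{m|I|}$. Taking the supremum over all unit vectors proves the lemma. $\square$

## 4. Construction and error analysis.

By Lemma 3.2 and (3.3), passing to the next stage enlarges the defects by a factor of order $\Lambda^2$ for links and $\Lambda^{m/2}$ for trees. Increasing the degree of an approximation by the factor $\Lambda$ reduces its error by a factor of order $\Lambda^s$. Since $s>s_0$, the defects can be corrected by approximations whose degree grows more slowly than $\Lambda^j$.

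Put

$$\kappa=(s-s_0)/3,\qquad\beta=1-\kappa/s,$$

and fix the odd number $b$ so large that

$$15c_0\le\Lambda^\kappa,\qquad4B^{4m}\le\Lambda^{\kappa/4}.\tag{4.1}$$

Let $\delta>0$ be sufficiently small in terms of $m,s,b$, and set

$$\nu_j=\Lambda^{\beta j},\qquad\delta_j=\delta\Lambda^{-\kappa j}.$$

Then $\sum_j\delta_j\le2\delta$. Choose $j_0$ such that $\nu_{j+1}\le\Lambda^j/5$ for all $j\ge j_0$. The number $\eta$ is chosen last.

CONSTRUCTION 4.1.

**Input:** *A real periodic function $g$ with $\|g\|_1\le\eta$.*

1. *(Initialization) Set $j=0$. Take the links of Lemma 3.1 as the links of stage $0$.*
2. *(Extension) Form the links of stage $j+1$ by Lemma 3.2. Form the trees of height $j+1$, as yet without a corrector at the root. The resulting defects are $\rho_j^+,\rho_j'^+,\tau_j^+$.*
3. *(Correction) If $j\ge j_0$, apply Lemma 4.3 below with $\nu=\nu_{j+1}$ to the functions $-\rho_j^+$, $-\rho_j'^+$, and $-\tau_j^+$. Attach the three networks to the first terminal of each new link, to its second terminal, and to the root of each new tree, respectively. If $j<j_0$, attach nothing.*
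4. *Replace $j$ by $j+1$ and repeat from Step 2.*

We call stage $j$ *accurate* if

$$\|\rho_j\|_{\nu_j},\ \|\rho_j'\|_{\nu_j},\ \|\tau_j\|_{\nu_j}\le\delta_j,\qquad\|\gamma_j-1\|_{\nu_j}\le\delta+2\Lambda^2\sum_{i<j}\delta_i.\tag{4.2}$$

Suppose that stages $0,\dots,j$ are accurate. Since $h_i-1=-(\rho_i'+\tau_i)/p_i$, it follows from (2.1) that for $i\le j$,

$$\|p_i-1\|_{\nu_j}\le C\delta,\qquad\|h_i-1\|_{\nu_j}\le4\delta_i,\qquad\|H_i-1\|_{\nu_j}\le C\delta.\tag{4.3}$$

To keep track of sizes, let

$$w(n)=n^{m/2}\quad(m\ge3),\qquad w(n)=n\ln(2n)\quad(m=2).$$

Let $t_j$ be the number of variables other than the root in a tree of height $j$, inner variables included. Put $X_j=\max_{i\le j}t_i/w(\Lambda^i)$.

We first show that accurate trees reproduce trigonometric polynomials.

LEMMA 4.2. *Let stages $0,\dots,j$ be accurate and $1\le n\le\Lambda^j/5$. For every real trigonometric polynomial $P$ of degree at most $n$ there is a one-terminal network of size at most $CX_jw(n)$ whose response satisfies*

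$$\|\Phi-P\|_n\le C\sqrt\delta\,n^{-\kappa/4}\|P\|_\infty.$$

*Proof.* By scaling we may assume $\|P\|_\infty=1$. We may also take $j$ minimal, so that $\Lambda^j\le5\Lambda n$. Then $\|\cdot\|_n\le C\|\cdot\|_{\nu_j}$ and $\nu_j^s\le Cn^{s-\kappa}$.

Put $Q=1+V_n(H_j^{-2}-1)$ and $R=PQ$. By (2.3), (2.1), and (4.3),

$$\|Q-H_j^{-2}\|_n\le Cn^{-s}\nu_j^s\,\delta\le C\delta n^{-\kappa}.$$

Together with (2.2), this gives

$$\|H_j^2R-P\|_n\le C\delta n^{-\kappa},\qquad\|R\|_\infty\le C.\tag{4.4}$$

The degree of $R$ is at most $2n\le(\Lambda^j-1)/2$, so all its frequencies have an expansion (3.2).

Take the even and the odd tree of height $j$ with a common root $u$. Denote by $u_k$ the leaf of the even tree at position $k$, and by $u'_{k'}$ the leaf of the odd tree at position $-k'$. With $\sigma=\sqrt\delta\,n^{-\kappa/2}$, add the constant form

$$\sigma\operatorname{Re}\sum_{k,k'}\hat R(k+k')\,\overline{u_k}\,u'_{k'}.\tag{4.5}$$

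By (3.1) and (3.5), this form equals

$$\sigma\operatorname{Re}\sum_{v,v'}H_{|v|}H_{|v'|}R_{vv'}(\theta)\,\overline{\xi_v}\,\xi'_{v'}.$$

Here $v$ and $v'$ run through the nodes of the two trees. The function $R_{vv'}$ is the sum of $\hat R(k+k')e^{\mathrm i(k+k')\cdot\theta}$ over the leaves $k$ below $v$ and $k'$ below $v'$.

Fix heights $i$ and $i'$. Let $I$ consist of the first $i$ even and the first $i'$ odd digit positions. Then the $R_{vv'}$ with $|v|=i$ and $|v'|=i'$ are exactly the inner sums in Lemma 3.3. There are $(j+1)^2$ pairs of heights. So at every $\theta$ the matrix $(R_{vv'})$ has Frobenius norm at most

$$(j+1)B^{2mj}\|R\|_\infty\le C(2B^{2m})^j\le Cn^{\kappa/8},$$

where we used (4.1). This matrix is a trigonometric polynomial of degree at most $2n$. By (2.2), the same bound holds for its norm $\|\cdot\|_n$, with another constant.

Write (4.5) as a Hermitian form with matrix $\sigma G$ in the variables $u$, $\xi_v$, $\xi'_{v'}$, where $v,v'$ are not the root. The norm $\|\cdot\|_n$ of a diagonal matrix is at most $C$ times the largest norm of an entry. Hence (4.3) gives $\|G\|_n\le Cn^{\kappa/8}$. The diagonal entry of $G$ belonging to $u$ is $H_j^2R$. By (3.4), the response of the whole network has the matrix

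$$\begin{pmatrix}2\tau_j&0\\0&D\end{pmatrix}+\sigma G,\qquad\|D-I\|_n\le C\delta.$$

For small $\delta$, the lower right block of this matrix differs from the identity by at most $1/2$ in $\|\cdot\|_n$. It is therefore positive definite, and its inverse has norm at most $2$ by the Neumann series.

Our change of variables is invertible and fixes $u$. Consequently all nodes except $u$ may be declared inner, and the Schur complement may be computed in the new variables. Multiply the resulting network by $1/\sigma$. Its size is $2t_j\le CX_jw(n)$, and its response satisfies

$$\|\Phi-H_j^2R\|_n\le\frac{2\|\tau_j\|_n}\sigma+2\sigma\|G\|_n^2\le C\sqrt\delta\,n^{-\kappa/2}+C\sqrt\delta\,n^{-\kappa/4}.$$

Now (4.4) completes the proof. $\square$

Next we pass from polynomials to smooth functions. It is essential that the constant in the error bound does not depend on $b$.

LEMMA 4.3. *Let stages $0,\dots,j$ be accurate and $1\le\nu\le\Lambda^j/5$. For every real periodic $\varphi\in C^s$ there is a one-terminal network of size at most $CX_jw(\nu)$ whose response satisfies*

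$$\|\Phi-\varphi\|_\nu\le3c_0\nu^{-s}\|\varphi\|_1.$$

*Proof.* Assume $\|\varphi\|_1=1$. Let $n_i=2^{i-J}\nu$ for $0\le i\le J$, where $J$ is chosen so that $1\le n_0<2$. Starting from $\psi_0=\varphi$, define successively

$$P_i=V_{n_i}\psi_i-V_{n_{i-1}}\psi_{i-1},\qquad\psi_{i+1}=\psi_i-e_i.$$

The second term of $P_0$ is omitted, and $P_i+e_i$ is the response of the network that Lemma 4.2 provides for $P_i$ and $n=n_i$.

With $c_1=5\cdot2^sc_0$, we claim that

$$\|\psi_i\|_1\le2,\qquad\|P_i\|_\infty\le c_1n_i^{-s},\qquad\|e_i\|_{n_i}\le Cc_1\sqrt\delta\,n_i^{-\kappa/4}n_i^{-s}.$$

Take $\delta$ so small that $Cc_1\sqrt\delta\sum_{i\ge0}2^{-i\kappa/4}\le1$, and assume the claim for all indices below $i$. By (2.1), $\sum_{l<i}\|e_l\|_1\le1$, which gives the first inequality.

For $i=0$, the second inequality follows from $\|P_0\|_\infty\le1+c_0$. For $i\ge1$ we write

$$P_i=(V_{n_i}\psi_i-\psi_i)-(V_{n_{i-1}}\psi_{i-1}-\psi_{i-1})-e_{i-1}.$$

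Then (2.3) gives $\|P_i\|_\infty\le2c_0n_i^{-s}+(2c_0+1)n_{i-1}^{-s}\le c_1n_i^{-s}$. The third inequality now follows from Lemma 4.2.

Add the $J+1$ networks at a common terminal. The total size is at most $CX_jw(\nu)$, because $w(2n)\ge2w(n)$. The responses sum to

$$\Phi=V_\nu\psi_J+(\varphi-\psi_J)+e_J.$$

Thus $\|\Phi-\varphi\|_\nu\le(2c_0+1)\nu^{-s}$. $\square$

We can now close the induction.

LEMMA 4.4. *If $\eta$ is small enough, Construction 4.1 is well defined and all stages are accurate. Moreover, $X_j\le C$ for all $j$.*

*Proof.* If stage $j$ is accurate, Lemma 3.2 applies. Together with (3.3) and (4.3), it gives

$$\|\rho_j^+\|_{\nu_j},\ \|\rho_j'^+\|_{\nu_j},\ \|\tau_j^+\|_{\nu_j}\le5\Lambda^{s_0}\max\{\|\rho_j\|_{\nu_j},\|\rho_j'\|_{\nu_j},\|\tau_j\|_{\nu_j}\}.\tag{4.6}$$

It also gives the bound on $\gamma_{j+1}$ required in (4.2), since correctors do not change $\gamma$. By Lemma 3.1, stages $0,\dots,j_0$ are therefore accurate if $C(5\Lambda^{s_0})^{j_0}\eta\le\delta_{j_0}$.

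Now let $j\ge j_0$, and let stages $0,\dots,j$ be accurate. Since $\nu_{j+1}\le\Lambda^j/5$, Lemma 4.3 is available in Step 3. By (2.1) and (4.6), each corrected defect has norm $\|\cdot\|_{\nu_{j+1}}$ at most

$$3c_0\,\nu_{j+1}^{-s}\nu_j^s\cdot5\Lambda^{s_0}\delta_j=15c_0\Lambda^{-2\kappa}\delta_j\le\delta_{j+1}.$$

Here we used $\beta s-s_0=2\kappa$ and (4.1). So stage $j+1$ is accurate.

It remains to count variables. Each corrector attached in iteration $j$ has size at most $a_j=CX_jw(\nu_{j+1})$. If $\ell_j$ is the size of a link of stage $j$, then

$$\ell_{j+1}\le\Lambda(\ell_j+1)+2a_j,\qquad t_{j+1}\le\Lambda^{m/2}(t_j+\ell_j+1)+a_j.$$

Consequently,

$$\ell_j\le C\Lambda^j\Big(1+\sum_{i<j}a_i\Lambda^{-i}\Big),\qquad t_j\le\Lambda^{jm/2}\sum_{i<j}(\ell_i+1+a_i)\Lambda^{-im/2}.$$

Insert the first bound into the second and interchange the summations. The sums $\sum_{i\le l<j}\Lambda^{l(1-m/2)}$ that arise are at most $C\Lambda^{i(1-m/2)}$ for $m\ge3$, and at most $j$ for $m=2$. In both cases $t_j\le Cw(\Lambda^j)(1+\sum_{i<j}a_i\Lambda^{-im/2})$, and hence

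$$X_j\le C\Big(1+\sum_{i<j}X_i\,w(\nu_{i+1})\Lambda^{-im/2}\Big).$$

The weights $w(\nu_{i+1})\Lambda^{-im/2}$ are summable because $\beta<1$. By the discrete Gronwall inequality, the $X_j$ are bounded. $\square$

The lemmas combine into the result for perturbed paraboloids.

THEOREM 4.5. *Let $m\ge2$ and $s>\max\{2,m/2\}$. There are $\eta,C>0$, depending only on $m$ and $s$, with the following property. For every real periodic $g$ with $\|g\|_1\le\eta$ and every $\nu\ge1$, some spectrahedron $S\subset\mathbb R^{m+1}$ of order at most $Cw(\nu)$ satisfies*

$$\{y\ge|z|^2+g(\theta)\}\subset S\subset\{y\ge|z|^2+g(\theta)-2\nu^{-s}\}.$$

*Proof.* We may assume $3c_0\eta\le1$. Lemmas 4.3 and 4.4 give a one-terminal network of size at most $Cw(\nu)$ with $|\Phi+g|\le\nu^{-s}$. Add to it the network

$$(y+\nu^{-s})|u|^2+\sum_{a=1}^m\left(|\zeta_a|^2+2z_a\operatorname{Re}\bar u\zeta_a\right),$$

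whose response is $g+\nu^{-s}$. The total response lies in $[0,2\nu^{-s}]$. Let $S$ be the spectrahedron defined by the pencil of the sum.

This pencil is positive semidefinite on (2.4). It is also positive semidefinite above (2.4), because the coefficient of $y$ is. Conversely, take a point of (2.4) and the minimizing vector with $u=1$. The value of the form at this vector is at most $2\nu^{-s}$. Lowering $y$ by an amount $t$ lowers this value by at least $t$, so it becomes negative for $t>2\nu^{-s}$. $\square$

## 5. Convex functions and convex bodies.

Let $K\subset\mathbb R^{m+1}$ be closed and convex with nonempty interior. Call a boundary point *regular* if, near this point, $\partial K$ is a $C^s$ hypersurface whose principal curvatures are all positive. A projective change of variables reduces a neighborhood of such a point to Theorem 4.5. From now on constants may depend on the set or function being approximated.

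LEMMA 5.1. *Every regular point of $K$ has an open neighborhood $U$ with the following property. For each $\nu\ge1$ there is a spectrahedron $S\supset K$ of order at most $Cw(\nu)$ such that all points of $S\cap U$ are within distance $C\nu^{-s}$ of $K$.*

*Proof.* Fix a smooth function $\chi$ with $0\le\chi\le1$ that equals one for $|z|\le1$ and is supported in $|z|<2$. Functions of $z$ with such support may be regarded as periodic functions of $\theta$. Choose $0<\eta'\le1$ so that $\|\eta'\chi|z|^2\|_1\le\eta/2$.

Take affine coordinates $(x,t)$ centered at the regular point such that $K\subset\{t\ge0\}$, and such that near the origin $K$ is the epigraph of a $C^s$ function $(1+\eta')|x|^2+o(|x|^2)$. By convexity, $K\cap\{t\le t_0\}$ shrinks to the origin as $t_0\to0$. So for some $t_0>0$, all its points satisfy $|x|^2\le t$. If $(x,t)\in K$ and $t>t_0$, we apply this to $(t_0/t)(x,t)\in K$ and obtain $|x|^2\le t^2/t_0$. Thus

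$$|x|^2\le t(1+t/t_0)\quad\text{on }K.\tag{5.1}$$

For $\varrho>0$, define the projective map

$$\Pi(x,t)=(z,y)=\frac{(x/\varrho,\ t/\varrho^2)}{1+t/t_0},\qquad t>-t_0.$$

By (5.1), $\Pi(K)\subset\{y\ge|z|^2\}$. For $\varrho=1$, the implicit function theorem shows that near the origin $\Pi(K)$ is the epigraph of a $C^s$ function $\psi(z)=(1+\eta')|z|^2+o(|z|^2)$.

For small $\varrho$, it follows that within the box $|z|\le2$, $|y|\le10$, the set $\Pi(K)$ is described by $y\ge\psi_\varrho(z):=\varrho^{-2}\psi(\varrho z)$. Since $s>2$, the functions $\psi_\varrho$ converge to $(1+\eta')|z|^2$ in $C^s$ on $|z|\le2$ as $\varrho\to0$. Fix $\varrho$ so small that $\psi_\varrho\le10$ there and that

$$g=\chi\cdot(\psi_\varrho-|z|^2)$$

satisfies $\|g\|_1\le\eta$.

For $|z|\le2$ we have $|z|^2\le|z|^2+g\le\psi_\varrho$, with equality on the right for $|z|\le1$. Elsewhere $g=0$. Hence $\Pi(K)\subset\{y\ge|z|^2+g\}$.

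Let $L$ be the pencil given by Theorem 4.5. The matrix $(1+t/t_0)L(\Pi(x,t))$ is affine in $(x,t)$, and its spectrahedron $S$ contains $K$. Put $U=\Pi^{-1}(\{|z|<1,\,|y|<1\})$. If $(z,y)$ is the image of a point of $S\cap U$, then $(z,y+2\nu^{-s})\in\Pi(K)$. The claim follows because $\Pi^{-1}$ is Lipschitz on the box. $\square$

Intersections of spectrahedra correspond to direct sums of pencils. A compactness argument therefore yields the main result.

THEOREM 5.2. *Let $m\ge2$ and $s>\max\{2,m/2\}$, and let $\varepsilon_r$ be given by (1.2).*

*(i) Let $f$ be of class $C^s$ with positive definite Hessian in a neighborhood of a compact convex set $\Omega\subset\mathbb R^m$. There is a constant $C$ such that, for all large $r$, some real symmetric pencil $M$ of order at most $r$ satisfies*

$$f(x)-C\varepsilon_r\le\lambda_{\max}(M(x))\le f(x)\qquad\text{for all }x\in\Omega.$$

*(ii) Let $K\subset\mathbb R^{m+1}$ be a convex body with $C^s$ boundary whose principal curvatures are all positive. There is a constant $C$ such that, for all large $r$, some real symmetric pencil of order at most $r$ defines a spectrahedron $S\supset K$ within Hausdorff distance $C\varepsilon_r$ of $K$.*

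*Proof.* It suffices to obtain order $O(w(\nu))$ and error $O(\nu^{-s})$ for all large $\nu$. We may then take $\nu$ to be a small multiple of $r^{2/m}$, or of $r/\ln r$ if $m=2$.

For (ii), cover $\partial K$ by finitely many neighborhoods from Lemma 5.1, and let $S$ be the intersection of the corresponding spectrahedra. The neighborhoods cover all points within some fixed distance $c>0$ of $\partial K$. So no point of $S$ has a distance from $K$ strictly between $C\nu^{-s}$ and $c$. Since $S$ is convex and contains $K$, for large $\nu$ no point of $S$ has distance greater than $C\nu^{-s}$.

For (i), let $K$ be the epigraph of $f$ over a small compact convex neighborhood $\Omega'$ of $\Omega$. The graph over $\Omega$ is compact and consists of regular points. As before, we obtain a spectrahedron $S\supset K$ of order $O(w(\nu))$. Since $f$ is Lipschitz on $\Omega'$, there is $C'$ such that for large $\nu$ the set $S$ misses the compact set

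$$\{(x,f(x)-C'\nu^{-s}):x\in\Omega\}.\tag{5.2}$$

Let $L(x,t)$ be the pencil of $S$. Its coefficient of $t$ is positive semidefinite, because $S$ contains vertical rays. Add to $L$ a small positive multiple of $(t-\min_{\Omega'}f)I$. The new spectrahedron still contains $K$ and, by compactness, still misses (5.2). Its pencil has the form $tN-M_0(x)$ with $N\succ0$. Then $M=N^{-1/2}M_0N^{-1/2}$ has the required properties. $\square$

REMARK 5.3. *By taking direct sums, part (i) extends to the nonsmooth functions that are maxima of finitely many functions satisfying its hypotheses.*

## 6. Optimality of the exponent.

We use the following form of Warren's theorem [18], see [7, Corollary 2.1]. If $p\ge d$, then $p$ real polynomials of degree at most $r$ in $d$ variables have at most $(8erp/d)^d$ sign patterns in $\{-1,0,1\}^p$.

THEOREM 6.1. *Let $m\ge2$ and $s>\max\{2,m/2\}$. There are $c>0$ and a function $f$ as in Theorem 5.2(i), with $\Omega=[0,1]^m$, such that for all $r\ge2$ every model (1.1) of order at most $r$ has uniform error at least*

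$$c\,r^{-2s/m}(\ln r)^{-3s}.$$

*The same bound holds for the Hausdorff distance between some body as in Theorem 5.2(ii) and every spectrahedron defined by a real symmetric pencil of order at most $r$.*

*Proof.* A real symmetric pencil $L$ of order $r$ on $\mathbb R^{m+1}$ has $d=(m+2)\binom{r+1}2\ge r^2$ coefficients. Smaller orders are included by padding with an identity block. A given point belongs to the spectrahedron if and only if, at this point, all coefficients of the polynomial $\lambda\mapsto\det(\lambda I+L)$ are nonnegative. These are $r$ polynomial conditions of degree at most $r$ on the pencil.

So spectrahedra of order $r$ cut out at most $(8eN)^d$ subsets of any $N\ge d$ given points. If $N\ge C_mr^2\ln r$ with a suitable constant $C_m$, this number is less than $2^N$.

Let $f_0(x)=-\sqrt{4m-|x|^2}$. Choose disjoint cubes $Q_j\subset\Omega$ with sides $1/(2j^2)$, $j\ge1$. For $r=2^j$, divide $Q_j$ into $N$ equal cubes, where $N$ is the least $m$th power exceeding $C_mr^2\ln r$. Denote their side by $\sigma_j$ and their centers by $x_{ji}$. Some subset of the points $(x_{ji},f_0(x_{ji}))$ is not cut out by any spectrahedron of order $r$. Put $e_{ji}=-1$ for the points of this subset and $e_{ji}=1$ for the others.

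Take a smooth function $\phi$ supported in $(-1/4,1/4)^m$ with $\phi(0)=1$, and define

$$f(x)=f_0(x)+c'\sum_{j,i}e_{ji}\,\sigma_j^s\,\phi\big((x-x_{ji})/\sigma_j\big).$$

The terms have disjoint supports and uniformly bounded $C^s$ norms. For small $c'>0$, the function $f$ therefore satisfies the hypotheses of Theorem 5.2(i).

If a model of order at most $2^j$ had error less than $c'\sigma_j^s$, its epigraph would cut out the forbidden subset. Since $\sigma_j$ is at least a constant times $j^{-2}(4^jj)^{-1/m}$, the bound follows for $2^{j-1}<r\le2^j$.

For the second statement, take the ball of radius $2\sqrt m$ and replace the part of its lower boundary over $\Omega$ by the graph of $f$. This gives a body $K$ as in Theorem 5.2(ii). The points of the forbidden subset lie inside $K$ and the remaining points over $Q_j$ lie outside. All of them have distance at least $c''\sigma_j^s$ from $\partial K$, for some $c''>0$. A closed convex set whose Hausdorff distance from $K$ is less than this would again cut out the forbidden subset. $\square$

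REMARK 6.2. *Theorem 4.5 has no analogue with the exponent $2s/m$ for $m=1$. In one variable, $\det(x^2I-M(x))$ is a monic polynomial of degree $2r$, so a model of order $r$ crosses a parabola at most $2r$ times. It cannot follow a perturbation of amplitude proportional to $r^{-s}$ that changes sign more often.*

## 7. Conclusions and extensions.

For $m\ge2$ and $s>\max\{2,m/2\}$, the optimal exponent for approximating $C^s$ functions with positive definite Hessian by semidefinite models is $2s/m$. Up to logarithmic factors, a model of order $r$ is as accurate on this class as a polynomial with $r^2$ coefficients, and it is convex by construction. The gain comes from the dense blocks (4.5). For $m\ge3$, the links, trees, and correctors that give access to such a block increase the order only by a constant factor.

Three questions remain. For $m\ge5$ we have not determined the exponent in the range $2<s\le m/2$, where the defects of the trees grow faster than our corrections can remove them. The logarithmic gap between Theorems 5.2 and 6.1 is not closed. Finally, the construction uses Fourier coefficients of the function on a whole region. It would be interesting to know whether models of comparable accuracy can be built by incremental updates from function values and subgradients, as a bundle method would require.

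## Appendix. Notation.

| Symbol | Meaning |
|---|---|
| $m$, $r$, $s$ | number of variables, order of the model, smoothness |
| $s_0$ | $\max\{2,m/2\}$ |
| $\Vert\cdot\Vert_n$ | $C^s$ norm at length scale $1/n$ |
| $V_n$ | approximation operator of degree at most $n$ |
| $\theta$ | angles $\theta_a=2\arctan z_a$ |
| $b$, $\Lambda$ | base of the digit expansion, $\Lambda=b^2$ |
| $\gamma_j,\rho_j,\rho_j'$ | coefficients of the links of stage $j$ |
| $\tau_j$, $H_j$ | defect of a tree of height $j$, factor from root to leaves |
| $\nu_j$, $\delta_j$ | degree of the correctors, bound on the defects |
| $w(n)$ | $n^{m/2}$ for $m\ge3$, and $n\ln(2n)$ for $m=2$ |
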